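\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\bx}{\mathbf{x}}\newcommand{\bm}{\mathbf{m}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\be}{\mathbf{e}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\T}{\mathrm{T}}\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Exact Ranges of Learning Rates]{Exact Ranges of Learning Rates for Monotone Improvement in CMA-ES and Natural Evolution Strategies}
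\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines the learning rates for which a step along the exact natural gradient on normal distributions never lowers the expected fitness, whatever the nonnegative fitness function is.

Akimoto, Nagata, Ono and Kobayashi proved that normalized learning rates up to one suffice for the rank-$\mu$ update of the covariance matrix adaptation evolution strategy (CMA-ES). They cautioned that this need not carry over to the Cholesky and exponential parameterizations used by natural evolution strategies (NES). We replace their sufficient condition by necessary and sufficient ones, for all of these parameterizations and in every dimension.

We first show that the expectation-maximization lower bound equals the worst-case improvement over all fitness functions with a given natural gradient. From this we obtain the exact ranges of the learning rates for the mean and the covariance: $(0,2]\times(0,1]$ for the CMA-ES and for exponential NES, and $(0,2]\times(0,\beta_{1/2}]$ with $\beta_{1/2}\approx1.84$ for the Cholesky parameterization. No natural gradient update can go beyond $(0,2]^2$, and a cubic update attains this square. Finally, the parameterization by a matrix power $\bC^p$ admits such learning rates in all dimensions if and only if $1/2\le p\le1$.
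\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The CMA-ES \cite{Hansen2003} and the NES family \cite{Wierstra2008,Sun2009,Glasmachers2010} maximize a fitness function $f$ on $\mathbb{R}^d$ by adapting a normal distribution with mean $\bm$ and covariance matrix $\bC$. Their updates follow the natural gradient \cite{Amari1998} of the expected fitness $J$, in different coordinates. The rank-$\mu$ CMA-ES moves $\bC$ itself, the original NES moves its Cholesky factor, and exponential NES (xNES) moves a matrix logarithm. For infinitesimal steps the choice is immaterial. For finite steps it matters.

Akimoto et al.~\cite[Theorem~5.1]{Akimoto2012} proved that, for positive $f$, the exact rank-$\mu$ update improves $J$ whenever the two normalized learning rates $\alpha=\eta_mJ$ and $\beta=\eta_CJ$ lie in $(0,1]$. Their tool is the lower bound behind the expectation-maximization (EM) algorithm \cite{Dempster1977,Dayan1997}. Directly after the theorem they note that it may fail under the Cholesky or the exponential parameterization. Two questions remain: which learning rates really guarantee improvement, and what happens in the other coordinates?

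Later work extended the sufficient condition. Within information-geometric optimization \cite{Ollivier2017}, Akimoto and Ollivier \cite{AkimotoOllivier2013} proved improvement of the expected fitness, and of quantiles under truncation selection, for step sizes at most one. Their results apply to updates of weighted maximum-likelihood form, which include the rank-$\mu$ update and exponential families in expectation parameters. Guilmeau et al.~\cite{Guilmeau2024} quantified the improvement by divergences and treated mixtures and Student distributions. For a step in the mean alone, Ridenhour \cite{Ridenhour2026} showed that an ascent condition holds for all learning rates below two, and Fazlyab et al.~\cite{Fazlyab2026} studied such steps in control. The factor two is also familiar from the local theory of EM-type methods \cite{Lange1995}. To our knowledge, no range valid for all fitness functions was known for the covariance updates of NES or xNES, and no exact range was known for any of the covariance updates above.

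Our first result makes necessary conditions accessible. Among all fitness functions with a prescribed natural gradient, the infimum of the true improvement is exactly the EM lower bound. Hence a guarantee for all fitness functions is equivalent to a matrix inequality.

Our second and main result decides this inequality. Call $(\alpha,\beta)$ \emph{safe} if the step is always defined and never lowers $J$. Table~\ref{tab:main} lists the safe pairs. In the first five rows they do not depend on the dimension, and in each of these rows we also bound the improvement from below. The same ranges are exact for quantile improvement, if the guarantee is to hold for all truncation ratios.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Covariance update & Safe pairs $(\alpha,\beta)$ & Dimension\\
\hline
rank-$\mu$ CMA-ES & $(0,2]\times(0,1]$ & every $d$\\
xNES & $(0,2]\times(0,1]$ & every $d$\\
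Cholesky factor (NES) & $(0,2]\times(0,\beta_{1/2}]$ & every $d$\\
cubic update \eqref{eq:cubic} & $(0,2]\times(0,2]$ & every $d$\\
parameter $\bC^p$, $1/2\le p\le1$ & $(0,2]\times(0,\beta_p]$ & every $d$\\
parameter $\bC^p$, $0<p<1/2$ & none & all large $d$\\
parameter $\ln\bC$, or $\bC^p$ with $p\notin[0,1]$ & none & $d\ge2$\\
\hline
\end{tabular}
\medskip
\caption{Exact ranges. The constant $\beta_p$ is defined in \eqref{eq:betap}, and $1.828<\beta_{1/2}<1.838$.}
\label{tab:main}
\end{table}

Section~\ref{sec:setting} defines the updates. Section~\ref{sec:tight} proves that the EM bound is tight. Section~\ref{sec:ranges} derives the exact ranges, and Section~\ref{sec:none} treats the parameterizations for which the range is empty. Section~\ref{sec:summary} summarizes the results and their limits.

\section{Natural Gradient Updates for the Expected Fitness}
\label{sec:setting}

\paragraph{Expected Fitness.}
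Let $\pi(\bx;\theta)$ be the normal density with parameter $\theta=(\bm,\bC)$, where $\bC\succ0$, i.e., $\bC$ is symmetric positive definite. A \emph{fitness function} is a measurable $f\ge0$ such that
\[
J(\theta)=\int f(\bx)\pi(\bx;\theta)\dd\bx\in(0,\infty)\quad\text{for all }\theta .
\]
Then $q(\bx)=f(\bx)\pi(\bx;\theta)/J(\theta)$ is a probability density. All of its moments are finite, because $J(\bm,2\bC)<\infty$.

\paragraph{Natural Gradient.}
By \cite[Theorem~4.1]{Akimoto2012}, the natural gradient of $\ln J$ in the coordinates $(\bm,\bC)$ is the pair
\begin{equation}
\bg=\mathbb{E}_q[\bx-\bm],\qquad \bG=\mathbb{E}_q[(\bx-\bm)(\bx-\bm)^\T]-\bC .
\label{eq:ng}
\end{equation}
For any other smooth coordinate of $\bC$, the corresponding part of the natural gradient is the velocity of that coordinate which gives $\bC$ the velocity $\bG$. We call a pair $(\bg,\bG)$ with symmetric $\bG$ \emph{feasible} if $\bC+\bG-\bg\bg^\T\succ0$. The pair \eqref{eq:ng} is feasible, since this matrix is the covariance of $q$. Every feasible pair has $\bG\succ-\bC$.

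\paragraph{Update Rules.}
Let $\alpha,\beta>0$ be learning rates along \eqref{eq:ng}. In the notation of \cite{Akimoto2012}, $\alpha=\eta_mJ(\theta)$ and $\beta=\eta_CJ(\theta)$. The following rules all set $\bm'=\bm+\alpha\bg$. They differ in the second component of $\theta'=(\bm',\bC')$.

\begin{description}
\item[\textit{Local power rule} $\mathrm{L}_p$, $0\le p\le1$]
Write $\bC=\bA\bA^\T$ and $\bZ=\bA^{-1}\bG\bA^{-\T}$, and set
\[
\bC'=\bA(\bI+p\beta\bZ)^{1/p}\bA^\T\quad(p>0),\qquad \bC'=\bA\exp(\beta\bZ)\bA^\T\quad(p=0).
\]
The result does not depend on the factor $\bA$. The rule $\mathrm{L}_1$ is the rank-$\mu$ update $\bC'=\bC+\beta\bG$, and $\mathrm{L}_0$ is the update of xNES.

\item[\textit{Cholesky rule}]
Let $\bA$ be the lower triangular Cholesky factor of $\bC$, and let $\bX$ be the lower triangular solution of $\bX\bA^\T+\bA\bX^\T=\bG$. Set $\bC'=(\bA+\beta\bX)(\bA+\beta\bX)^\T$. This is the update of \cite{Wierstra2008,Sun2009}.

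\item[\textit{Global power rule} $\mathrm{P}_p$, $p\in\mathbb{R}$]
Let $\psi(x)=x^p$ for $p\ne0$ and $\psi(x)=\ln x$ for $p=0$. With $\Phi$ the derivative of the matrix function $\psi$ at $\bC$, set
\[
\bY=\psi(\bC)+\beta\Phi(\bG),\qquad \bC'=\psi^{-1}(\bY).
\]
\end{description}
A step is undefined if it leaves the parameter space, that is, if the matrix to be raised to the power $1/p$ is not positive definite or the new Cholesky factor has a nonpositive diagonal entry. There are two exponential parameterizations in this list. The rule $\mathrm{P}_0$ uses the fixed coordinate $\ln\bC$, whereas xNES recenters that coordinate at each step.

We use two standard facts on matrix functions \cite[Chapter~V]{Bhatia1997}. If $\psi$ is smooth and $\bC=\diag(c_1,\dots,c_d)$, then
\begin{equation}
\Phi(\bG)_{ij}=\frac{\psi(c_i)-\psi(c_j)}{c_i-c_j}\,\bG_{ij},
\label{eq:dk}
\end{equation}
where the quotient means $\psi'(c_i)$ if $c_i=c_j$. For $0<p\le1$, the map $\bC\mapsto\bC^p$ preserves the positive semidefinite order (the L\"owner--Heinz theorem), and therefore so does $\Phi$.

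\paragraph{Safe Learning Rates.}
Fix $d$ and a rule. The pair $(\alpha,\beta)$ is \emph{safe} if, for every $\theta$ and every fitness function, the step is defined and $J(\theta')\ge J(\theta)$.

\section{Tightness of the Expectation-Maximization Bound}
\label{sec:tight}

Let $\theta'=(\bm',\bC')$ be arbitrary and put $\bu=\bm'-\bm$. The Kullback--Leibler divergence $D_{\mathrm{KL}}(\pi_\theta\parallel\pi_{\theta'})$ is the sum of the nonnegative terms
\[
D_m=\tfrac12\bu^\T\bC'^{-1}\bu,\qquad
D_C=\tfrac12\Bigl(\tr(\bC'^{-1}\bC)-d+\ln\frac{\det\bC'}{\det\bC}\Bigr).
\]
The function $L(\bx)=\ln\pi(\bx;\theta')-\ln\pi(\bx;\theta)$ is a polynomial of degree at most two. Expanding it shows that its expectation under any distribution with the moments \eqref{eq:ng} is
\begin{equation}
\Gamma=\bu^\T\bC'^{-1}\bg-D_m+\tfrac12\tr\bigl((\bC^{-1}-\bC'^{-1})\bG\bigr)-D_C .
\label{eq:gamma}
\end{equation}
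This is the EM lower bound, written $Q(\theta,\theta')-Q(\theta,\theta)$ in \cite{Akimoto2012}.

\begin{thm}
\label{thm:tight}
Fix $\theta$, $\theta'$ and a feasible pair $(\bg,\bG)$. There exist fitness functions satisfying \eqref{eq:ng} at $\theta$, and over all such functions
\[
\inf_f\,\ln\frac{J(\theta')}{J(\theta)}=\Gamma .
\]
The same holds if $f$ is required to be smooth, positive, and constant outside a compact set.
\end{thm}

Consequently, $(\alpha,\beta)$ is safe if and only if the step is defined and $\Gamma\ge0$ for all $\theta$ and all feasible pairs. The inequality $\ln(J(\theta')/J(\theta))\ge\Gamma$ is classical. For the converse we concentrate $q$ near a level set of $L$ without changing its first two moments. A similar device underlies the rank-one decomposition of Sturm and Zhang \cite{SturmZhang2003}.

\begin{proof}
Jensen's inequality gives $J(\theta')/J(\theta)=\mathbb{E}_q[e^L]\ge e^\Gamma$.

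For the converse, fix $\epsilon>0$. First, we construct a distribution with finite support. Let $\bS=\bC+\bG-\bg\bg^\T$. Multiplying $\bS^{1/2}$ on the right by an orthogonal matrix, we obtain $\bW$ with $\bW\bW^\T=\bS$ for which the quadratic part of $\bz\mapsto L(\bm+\bg+\bW\bz)$ is diagonal. This polynomial has expectation $\Gamma$ whenever $\bz$ has mean $\mathbf0$ and covariance $\bI$. Hence
\[
L(\bm+\bg+\bW\bz)=\Gamma+\sum_{i=1}^d\bigl(a_i(z_i^2-1)+b_iz_i\bigr)
\]
for some real $a_i,b_i$. For $t_i\ne0$, let the $z_i$ be independent, equal to $t_i$ with probability $1/(1+t_i^2)$ and to $-1/t_i$ otherwise. Each has mean zero and variance one.

If $a_i\ne0$, the polynomial $a_i(z^2-1)+b_iz$ has two real roots with product $-1$. We take one of them as $t_i$, so that the $i$th summand vanishes. If $a_i=0$, we take $t_i\neq0$ with $0\le b_it_i\le\epsilon/d$, so that the summand is at most $\epsilon/d$. Thus $\bx_0=\bm+\bg+\bW\bz$ takes finitely many values, has the moments \eqref{eq:ng}, and satisfies
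\begin{equation}
L(\bx_0)\le\Gamma+\epsilon\quad\text{with probability one.}
\label{eq:finite}
\end{equation}

Next, we smooth this distribution while preserving the moments. Let $\zeta$ be independent of $\bz$, with a smooth compactly supported density, mean $\mathbf0$ and covariance $\bI$. For small $\tau>0$ put
\[
\bg_\tau=\frac{\bg}{1-\tau},\qquad \bS_\tau=\bC+\frac{\bG}{1-\tau}-\bg_\tau\bg_\tau^\T\succ0,
\]
\[
\bx_\tau=\bm+\bg_\tau+\bS_\tau^{1/2}\bS^{-1/2}\bW\bigl(\sqrt{1-\tau}\,\bz+\sqrt\tau\,\zeta\bigr).
\]
Then $\bx_\tau$ has mean $\bm+\bg_\tau$, covariance $\bS_\tau$, and a smooth compactly supported density $p_\tau$. Define $f=\tau+(1-\tau)p_\tau/\pi(\cdot;\theta)$. This function has the required regularity, and $J(\theta)=1$. Moreover, $q=\tau\pi(\cdot;\theta)+(1-\tau)p_\tau$ has exactly the moments \eqref{eq:ng}. As $\tau\to0$, the $\bx_\tau$ are uniformly bounded and converge to $\bx_0$, so
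\[
J(\theta')=\tau+(1-\tau)\,\mathbb{E}[e^{L(\bx_\tau)}]\longrightarrow\mathbb{E}[e^{L(\bx_0)}]\le e^{\Gamma+\epsilon}.
\]
Since $\epsilon$ was arbitrary, the theorem follows.
\end{proof}

\section{Exact Ranges of the Learning Rates}
\label{sec:ranges}

\subsection{Necessary and Sufficient Conditions for Monotone Improvement}

For $x>0$ and $0\le p\le1$ let
\[
\ell_p(x)=\frac{x^p-1}{p},\qquad h_p(x)=\ell_p(x)\Bigl(1-\frac1x\Bigr),\qquad k(x)=\ln x+\frac1x-1,
\]
with $\ell_0(x)=\ln x$. Both $h_p$ and $k$ vanish at $x=1$ and are positive elsewhere. Define
\begin{equation}
\beta_p=\inf_{x>0,\ x\ne1}\frac{h_p(x)}{k(x)}.
\label{eq:betap}
\end{equation}
The ratio tends to $2$ as $x\to1$, and for $p>0$ it tends to $1/p$ as $x\to0$. Therefore
\begin{equation}
\beta_p\le2,\qquad p\beta_p\le1 .
\label{eq:upper}
\end{equation}

\begin{thm}
\label{thm:main}
Let $d\ge1$. Consider the rule $\mathrm{L}_p$ with $0\le p\le1$, the rule $\mathrm{P}_p$ with $1/2\le p\le1$, or the Cholesky rule, for which we put $p=1/2$. Then $(\alpha,\beta)$ is safe if and only if
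\[
\alpha\le2\quad\text{and}\quad\beta\le\beta_p .
\]
In this range, every fitness function satisfies
\begin{equation}
\ln\frac{J(\theta')}{J(\theta)}\ge\Bigl(\frac2\alpha-1\Bigr)D_m+\Bigl(\frac{\beta_p}{\beta}-1\Bigr)D_C .
\label{eq:gain}
\end{equation}
Outside this range, there are $\theta$ and a smooth, bounded, positive $f$ for which the step is defined and $J(\theta')<J(\theta)$.
\end{thm}

For the rank-$\mu$ update, sufficiency can be read off the calculation in \cite{Akimoto2012}, where $Q$ is a parabola in the learning rate of the mean. The Cholesky rule and the global power rules need a different argument, because they are not affine invariant and do not reduce to commuting matrices. We show that for these rules the terms caused by noncommutativity have a favorable sign. Section~\ref{sec:none} shows that other parameterizations can lose the guarantee altogether.

\begin{proof}
Put $\Delta=\beta\tr((\bC^{-1}-\bC'^{-1})\bG)$. Since $\bu=\alpha\bg$, equation \eqref{eq:gamma} becomes
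\begin{equation}
\Gamma=\Bigl(\frac2\alpha-1\Bigr)D_m+\frac{\Delta}{2\beta}-D_C .
\label{eq:gamma2}
\end{equation}
By Theorem~\ref{thm:tight}, sufficiency and \eqref{eq:gain} follow once we show that, for $\beta\le\beta_p$, the step is defined and
\begin{equation}
\Delta\ge2\beta_pD_C .
\label{eq:key}
\end{equation}

\smallskip\noindent\emph{The local power rule.}
Feasibility gives $\bZ\succ-\bI$, so $\bI+p\beta\bZ\succ0$ by \eqref{eq:upper}. The matrices $\bZ$ and $\bA^{-1}\bC'\bA^{-\T}$ have a common eigenbasis, and their respective eigenvalues $z_i$ and $x_i$ satisfy $\beta z_i=\ell_p(x_i)$. Thus
\begin{equation}
\Delta=\sum_ih_p(x_i),\qquad 2D_C=\sum_ik(x_i),
\label{eq:local}
\end{equation}
and \eqref{eq:key} follows from \eqref{eq:betap}.

\smallskip\noindent\emph{The Cholesky rule.}
The matrix $\bR=\bI+\beta\bA^{-1}\bX$ is lower triangular, with
\[
\bC'=\bA\bR\bR^\T\bA^\T,\qquad \bR+\bR^\T-2\bI=\beta\bZ .
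\]
Its diagonal entries are $r_i=1+\beta\bZ_{ii}/2>1-\beta/2\ge0$, so the step is defined. The diagonal entries of $\bR^{-1}$ are $1/r_i$. Let $\omega\ge0$ be the sum of the squares of its other entries. Then
\begin{align*}
\Delta&=\tr\bigl((\bI-\bR^{-\T}\bR^{-1})(\bR+\bR^\T-2\bI)\bigr)\\
&=2\tr\bR-2d-2\tr\bR^{-1}+2\tr(\bR^{-\T}\bR^{-1})=\sum_ih_{1/2}(r_i^2)+2\omega,\\
2D_C&=\tr(\bR^{-\T}\bR^{-1})-d+\sum_i\ln r_i^2=\sum_ik(r_i^2)+\omega .
\end{align*}
Now \eqref{eq:key} follows from \eqref{eq:betap} and $\beta_{1/2}\le2$.

\smallskip\noindent\emph{The global power rule.}
Let $s=1/p\in[1,2]$ and $\bB=\bC^p$. There is $\epsilon\in(0,1)$ with $\bG\succeq-(1-\epsilon)\bC$. Since $\Phi$ preserves order and $\Phi(\bC)=p\bB$, we have $\bY\succeq(1-(1-\epsilon)p\beta)\bB\succ0$. So the step is defined, and $\bC'=\bY^s$. Let $\Psi=\Phi^{-1}$ be the derivative of the $s$th power at $\bB$. Then $\beta\bG=\Psi(\bY-\bB)$.

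We claim that
\begin{equation}
\tr\bigl(\bY^{-s}\Psi(\bY)\bigr)\le s\tr\bigl(\bY^{1-s}\bB^{s-1}\bigr).
\label{eq:trace}
\end{equation}
For $s=1$ and $s=2$, where $\Psi(\bY)$ is $\bY$ and $\bB\bY+\bY\bB$ respectively, equality holds. For $1<s<2$ we use an integral representation, as in the study of divided differences of operator convex functions \cite{BhatiaSano2009}. By scaling, there is $c_s>0$ such that for all $b>0$
\[
b^s=c_s\int_0^\infty\frac{b^2}{b+t}\,t^{s-2}\dd t=c_s\int_0^\infty\Bigl(b-t+\frac{t^2}{b+t}\Bigr)t^{s-2}\dd t .
\]
Put $\bV_t=t(\bB+t\bI)^{-1}$. Differentiating the matrix version gives, for symmetric $\bX$,
\[
\Psi(\bX)=c_s\int_0^\infty(\bX-\bV_t\bX\bV_t)\,t^{s-2}\dd t .
\]
Differentiation under the integral is justified because the bracket is $O(\min\{1,1/t\})$, locally uniformly in $\bB$. We apply this formula to $\bY$ and to $\bI$, noting that $\Psi(\bI)=s\bB^{s-1}$. The right side of \eqref{eq:trace} minus the left side then equals
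\[
c_s\int_0^\infty\Bigl(\tr(\bY^{-s}\bV_t\bY\bV_t)-\tr(\bY^{1-s}\bV_t^2)\Bigr)t^{s-2}\dd t .
\]
In an orthonormal eigenbasis of $\bY$, with eigenvalues $y_i$, the bracket is
\[
\sum_{i,j}(\bV_t)_{ij}^2\,y_i^{-s}(y_j-y_i)=\frac12\sum_{i,j}(\bV_t)_{ij}^2\,(y_i^{-s}-y_j^{-s})(y_j-y_i)\ge0 .
\]
This proves \eqref{eq:trace}.

By \eqref{eq:dk}, $\tr(\bB^{-s}\Psi(\bX))=s\tr(\bB^{-1}\bX)$ and $\Psi(\bB)=s\bB^s$. Together with \eqref{eq:trace}, these give
\begin{align*}
\Delta&=\tr\bigl((\bB^{-s}-\bY^{-s})\Psi(\bY-\bB)\bigr)\\
&\ge s\bigl(\tr(\bY\bB^{-1})-d-\tr(\bY^{1-s}\bB^{s-1})+\tr(\bY^{-s}\bB^s)\bigr).
\end{align*}
We finish as in the usual proof of Klein's trace inequality. Let $b_j$ be the eigenvalues of $\bB$. Fix orthonormal eigenbases of $\bY$ and $\bB$, and let $P_{ij}$ be the squared inner product of the $i$th vector of the first with the $j$th vector of the second. Every row and column of $(P_{ij})$ sums to one. With $r_{ij}=y_i/b_j$ we have $\tr(\bY^a\bB^{-a})=\sum_{i,j}P_{ij}r_{ij}^a$ for all real $a$, and $\ln(\det\bY/\det\bB)=\sum_{i,j}P_{ij}\ln r_{ij}$. Hence
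\[
\Delta\ge\sum_{i,j}P_{ij}\,s(r_{ij}-1)(1-r_{ij}^{-s})=\sum_{i,j}P_{ij}\,h_p(r_{ij}^s),\qquad
2D_C=\sum_{i,j}P_{ij}\,k(r_{ij}^s),
\]
and \eqref{eq:key} follows from \eqref{eq:betap}.

\smallskip\noindent\emph{Necessity.}
Take $\theta=(\mathbf0,\bI)$. By Theorem~\ref{thm:tight}, it suffices to find a feasible pair for which the step is defined and $\Gamma<0$. If $\alpha>2$, take $\bg=\be_1/2$ and $\bG=\mathbf0$. Then $\bC'=\bI$, and $\Gamma<0$ by \eqref{eq:gamma2}.

If $\beta>\beta_p$, choose $x\ne1$ with $h_p(x)<\beta k(x)$. Take $\bg=\mathbf0$ and $\bG=z\be_1\be_1^\T$ with $z=\ell_p(x)/\beta$. If $x>1$, then $z>0$. If $x<1$, then $|z|(1/x-1)<k(x)<1/x-1$, so $z>-1$. In both cases the pair is feasible. Each of the rules gives $\bC'=\diag(x,1,\dots,1)$, and so $2\Gamma=h_p(x)/\beta-k(x)<0$.
\end{proof}

\subsection{The Thresholds and the Largest Possible Range}

We now evaluate the constants and compare them with all other ways of taking a finite step. Call a map $(\theta,\bg,\bG)\mapsto\theta'$ \emph{consistent} with the learning rates $(\alpha,\beta)$ if, for each $\theta$,
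\[
\theta'=(\bm+\alpha\bg,\ \bC+\beta\bG)+o(\|\bg\|+\|\bG\|)\quad\text{as }(\bg,\bG)\to0 .
\]
This covers natural gradient steps in any smooth coordinates for $\bm$ and for $\bC$, fixed or recentered.

\begin{thm}
\label{thm:constants}
We have $\beta_p\ge1$ for all $p\in[0,1]$, and
\[
\beta_0=\beta_1=1,\qquad 2\sqrt2-1\le\beta_{1/2}<1.838,\qquad \beta_{1/3}=2 .
\]
No map consistent with learning rates $\alpha>2$ or $\beta>2$ satisfies $J(\theta')\ge J(\theta)$ for all $\theta$ and all fitness functions.
\end{thm}

The largest possible range is therefore $(0,2]^2$. It is attained by $\mathrm{L}_{1/3}$, which is the cubic update
\begin{equation}
\bC'=\bC+\beta\bG+\frac{\beta^2}{3}\,\bG\bC^{-1}\bG+\frac{\beta^3}{27}\,\bG\bC^{-1}\bG\bC^{-1}\bG .
\label{eq:cubic}
\end{equation}
The cube root of a variance is known in statistics for a different reason, namely the normal approximation of Wilson and Hilferty \cite{WilsonHilferty1931}.

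\begin{proof}
For $x\ne1$,
\[
h_1(x)-k(x)=x-1-\ln x>0,\qquad h_0(x)-k(x)=\frac{x-1-\ln x}{x}>0 .
\]
Since $\ell_0\le\ell_p\le\ell_1$, the value $h_p(x)$ lies between $h_0(x)$ and $h_1(x)$. So $\beta_p\ge1$. Then $\beta_1=1$ by \eqref{eq:upper}, and $\beta_0=1$ because $h_0(x)/k(x)\to1$ as $x\to\infty$.

Direct differentiation gives
\begin{align*}
\frac{\mathrm d}{\mathrm dr}\bigl(h_{1/3}(r^3)-2k(r^3)\bigr)&=\frac{3(r-1)^3(r+1)}{r^4},\\
\frac{\mathrm d}{\mathrm dr}\bigl(h_{1/2}(r^2)-(2\sqrt2-1)k(r^2)\bigr)&=\frac{2(r-1)(r+1-\sqrt2)^2}{r^3}.
\end{align*}
Both functions thus attain their minimum, zero, at $r=1$. With \eqref{eq:upper}, this shows $\beta_{1/3}=2$ and $\beta_{1/2}\ge2\sqrt2-1$. At $x=9/100$ we have $h_{1/2}(x)=637/45<14.156$ and $k(x)=91/9+2\ln(3/10)>7.703$. Hence $\beta_{1/2}<1.838$.

For the last claim take $\theta=(\mathbf0,\bI)$ and let $t\to0$. Using $k(1+z)=z^2/2+O(z^3)$ in \eqref{eq:gamma}, we find
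\[
\Gamma=\begin{cases}
\frac12\alpha(2-\alpha)t^2+o(t^2)&\text{for }(\bg,\bG)=(t\be_1,\mathbf0),\\[2pt]
\frac14\beta(2-\beta)t^2+o(t^2)&\text{for }(\bg,\bG)=(\mathbf0,t\be_1\be_1^\T).
\end{cases}
\]
If $\alpha>2$ or $\beta>2$, one of these is negative for small $t\neq0$, and Theorem~\ref{thm:tight} applies.
\end{proof}

\subsection{Quantile Improvement under Truncation Selection}

Practical algorithms use ranks instead of fitness values. Let $\varphi:\mathbb{R}^d\to\mathbb{R}$ be a measurable objective, to be maximized, whose level sets have Lebesgue measure zero. For $\gamma\in(0,1)$ define the quantile
\[
\varphi_\gamma(\theta)=\max\{t:\ \mathbb{P}_\theta[\varphi\ge t]\ge\gamma\}.
\]
With an infinite population, selecting the best fraction $\gamma$ amounts to taking the step with $f$ equal to the indicator function of $\{\varphi\ge\varphi_\gamma(\theta)\}$.

\begin{thm}
\label{thm:quantile}
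For each rule in Theorem~\ref{thm:main}, this step is defined and satisfies $\varphi_\gamma(\theta')\ge\varphi_\gamma(\theta)$ for all $\theta$, $\varphi$ and $\gamma$ if and only if $\alpha\le2$ and $\beta\le\beta_p$.
\end{thm}

The passage from expected fitness to quantiles is that of \cite[Lemma~8]{AkimotoOllivier2013}. Our converse uses small $\gamma$, so it does not exclude a larger range for one fixed $\gamma$.

\begin{proof}
The function $t\mapsto\mathbb{P}_\theta[\varphi\ge t]$ is continuous, so the indicator above has $J(\theta)=\gamma$. In the stated range, Theorem~\ref{thm:main} gives $\mathbb{P}_{\theta'}[\varphi\ge\varphi_\gamma(\theta)]\ge\gamma$, which is the assertion.

Outside the range, take $\theta$, $(\bg,\bG)$ and $\theta'$ from the necessity proof of Theorem~\ref{thm:main}, so that $\Gamma<0$. By \eqref{eq:finite}, there are distinct points $\bx_1,\dots,\bx_N$, with probabilities $\nu_j>0$ and the moments \eqref{eq:ng}, such that $L(\bx_j)<0$ for all $j$. Choose $\rho_j$ so that the ball of radius $\rho_j$ about $\bx_j$ has $\mathbb{P}_\theta$-probability $\gamma\nu_j$. For small $\gamma$ these balls are disjoint. Then $\varphi(\bx)=-\min_j\|\bx-\bx_j\|/\rho_j$ has null level sets and $\varphi_\gamma(\theta)=-1$.

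As $\gamma\to0$, the natural gradient for this objective tends to $(\bg,\bG)$. The rule is defined and continuous near that pair, so the updated parameter $\theta'_\gamma$ tends to $\theta'$. Therefore
\[
\gamma^{-1}\,\mathbb{P}_{\theta'_\gamma}[\varphi\ge-1]\longrightarrow\sum_j\nu_je^{L(\bx_j)}<1,
\]
and $\varphi_\gamma(\theta'_\gamma)<-1$ for small $\gamma$.
\end{proof}

\subsection{Remarks}

\paragraph{Strict Improvement.}
If $\alpha<2$ and $\beta<\beta_p$, put $c=\min\{2/\alpha-1,\ \beta_p/\beta-1\}>0$. By \eqref{eq:gain}, each step increases $\ln J$ by at least $c\,D_{\mathrm{KL}}(\pi_\theta\parallel\pi_{\theta'})$. For $p\in\{0,1/3,1\}$, the proof of Theorem~\ref{thm:constants} shows that the infimum \eqref{eq:betap} is not attained. By \eqref{eq:local}, xNES, the cubic update and the rank-$\mu$ update thus improve $J$ strictly throughout their safe ranges whenever $\bG\ne\mathbf0$.

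\paragraph{Separate Learning Rates for Scale and Shape.}
In xNES the trace part and the traceless part of $\bZ$ may have different learning rates $\beta_\sigma,\beta_B>0$ \cite{Glasmachers2010}. With $\bar z=\tr\bZ/d$, the update is
\[
\bC'=\bA\exp\bigl(\beta_\sigma\bar z\bI+\beta_B(\bZ-\bar z\bI)\bigr)\bA^\T .
\]
For $d\ge2$, these rates are safe if and only if $\alpha\le2$ and $\beta_B\le\beta_\sigma\le1$.

To prove this, let $z_i>-1$ be the eigenvalues of $\bZ$, and put $s_i=\beta_\sigma\bar z+\beta_B(z_i-\bar z)$. Then $\Gamma=(2/\alpha-1)D_m+H/2$, where
\[
H=\sum_i\bigl((1+z_i)(1-e^{-s_i})-s_i\bigr)
\]
is concave in $(\beta_\sigma,\beta_B)$. Its values at $(0,0)$, $(1,0)$ and $(1,1)$ are $0$, $d(1-(1+\bar z)e^{-\bar z})$ and $\sum_i(1-(1+z_i)e^{-z_i})$. All three are nonnegative, so $H\ge0$ on the triangle with these vertices.

Conversely, $\alpha>2$ fails as in Theorem~\ref{thm:main}. For the other cases let $\bg=\mathbf0$ and $z\to\infty$. If $\beta_\sigma>1$, then $\bZ=z\bI$ gives $H\le d(1+z-\beta_\sigma z)\to-\infty$. If $\beta_B>\beta_\sigma$, then $\bZ=z\be_1\be_1^\T$ gives $H\le d+z-e^{(\beta_B-\beta_\sigma)z/d}\to-\infty$.

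\paragraph{Relation to the EM-based Algorithm.}
Up to a constant, $\Gamma$ is the expected log-likelihood of $\theta'$ under $q$. Its unique maximizer is the EM step $\theta'=(\bm+\bg,\ \bC+\bG-\bg\bg^\T)$. By Theorem~\ref{thm:tight}, this step has the best worst-case improvement among all steps computed from $\theta$ and the natural gradient. A wider safe range therefore means tolerance of longer steps, and not a better guaranteed gain than that of EM.

\section{Parameterizations without Safe Learning Rates}
\label{sec:none}

For $d=1$ and $0\le p\le1$, the rules $\mathrm{P}_p$ and $\mathrm{L}_p$ coincide. One might therefore suspect that the restriction $p\ge1/2$ in Theorem~\ref{thm:main} comes only from the proof. The following theorem shows that it is exact.

\begin{thm}
\label{thm:none}
Consider the rule $\mathrm{P}_p$.
\begin{enumerate}
\item Let $p=0$ and $d\ge2$, or let $0<p<1/2$ and let $d$ be sufficiently large in terms of $p$. Then there are $\theta$ and $c>0$ with the following property. For all $\alpha,\beta>0$, there is a smooth, bounded, positive $f$ for which the step is defined and
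\[
J(\theta')\le e^{-c/\beta}J(\theta).
\]
\item Let $p<0$ and $d\ge1$, or let $p>1$ and $d\ge2$. Then for all $\alpha,\beta>0$, the step is undefined for some $\theta$ and $f$.
\end{enumerate}
Hence $\mathrm{P}_p$ has a safe pair in every dimension if and only if $1/2\le p\le1$.
\end{thm}

In particular, the recentering in xNES is essential for its guarantee. With the fixed coordinate $\ln\bC$, no learning rate is safe in the plane, however small it is. In the examples for part~(1), $\bC$ is ill-conditioned and the step rotates its short axis too far. For $0<p<1/2$, the error is multiplied along a chain of axes of decreasing length.

\begin{proof}
For part (1), take $\bg=\mathbf0$ and $\bG=\bv\bv^\T/\beta$. This pair is feasible. The matrix $\bY=\psi(\bC)+\Phi(\bv\bv^\T)$ does not depend on $\beta$, and it is positive definite if $p>0$. So the step is defined, and \eqref{eq:gamma} gives
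\[
\Gamma\le\frac{\bv^\T\bC^{-1}\bv-\bv^\T\bC'^{-1}\bv}{2\beta}.
\]
By Theorem~\ref{thm:tight}, it suffices to find $\bC$ and $\bv$ with $\bv^\T\bC'^{-1}\bv>\bv^\T\bC^{-1}\bv$. One can then take $c$ to be a quarter of the difference. We will use that if $\bC'\bu=\lambda\bu$ with $\bu\ne\mathbf0$, then
\begin{equation}
\bv^\T\bC'^{-1}\bv\ge\frac{(\bv^\T\bu)^2}{\lambda\|\bu\|^2}.
\label{eq:eig}
\end{equation}

First, let $p=0$ and $d=2$. Take $\bC=\diag(1,\delta^2)$ and $\bv=(3,\delta)^\T$, so that $\bv^\T\bC^{-1}\bv=10$, and let $\delta\to0$. With $l=-2\ln\delta$, formula \eqref{eq:dk} gives
\[
\bY=\begin{bmatrix}9&\epsilon\\ \epsilon&1-l\end{bmatrix},\qquad \epsilon=\frac{3\delta l}{1-\delta^2}\to0 .
\]
The smaller eigenvalue is $y=1-l+o(1)$, with eigenvector
\[
\bu=\Bigl(-\frac{\epsilon}{9-y},\ 1\Bigr)^\T=\bigl(-3\delta(1+o(1)),\ 1\bigr)^\T .
\]
Thus $\bv^\T\bu=(-8+o(1))\delta$ and $\lambda=e^y=(e+o(1))\delta^2$. The right side of \eqref{eq:eig} tends to $64/e>10$. For $d>2$, extend $\bC$ by an identity block and $\bv$ by zeros.

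Next, let $0<p<1/2$. Since $n/(1+pn)\to1/p>2$ as $n\to\infty$, we can fix $n>0$ such that, with $r=1+pn$, we have $\rho=n/r-1>1$. For all sufficiently large $d$,
\begin{equation}
r^{-1/p}\rho^{2(d-1)}>d .
\label{eq:dim}
\end{equation}
Fix such a $d$. Let $\bE=\diag(\delta,\delta^2,\dots,\delta^d)$, $\bC=\bE^2$ and $\bv=\sqrt n\,\bE\one$, where $\one$ is the vector of ones. Then $\bv^\T\bC^{-1}\bv=nd$. By \eqref{eq:dk}, the matrix $\bU_\delta=\bC^{-p}\bE\bY\bE^{-1}$ has diagonal entries $r$ and off-diagonal entries
\[
(\bU_\delta)_{ij}=n\,\frac{1-\delta^{2p(j-i)}}{1-\delta^{2(j-i)}} .
\]
As $\delta\to0$, it tends to the upper triangular matrix $\bU$ with $r$ on the diagonal and $n$ everywhere above it. Therefore
\[
\delta^{2pd}\,\bE\bY^{-1}\bE^{-1}=\bU_\delta^{-1}\,\delta^{2pd}\bC^{-p}\longrightarrow\bU^{-1}\be_d\be_d^\T .
\]
The limit has rank one and the algebraically simple eigenvalue $1/r$, with eigenvector $\bw=r\bU^{-1}\be_d$. Here $w_d=1$, and $rw_i+n\sum_{j>i}w_j=0$ for $i<d$. So $\sum_{j\ge i}w_j=-\rho\sum_{j>i}w_j$ for $i<d$, and hence $\one^\T\bw=(-\rho)^{d-1}$.

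Simple eigenvalues and their eigenvectors depend continuously on the matrix. The matrix $\delta^{2pd}\bE\bY^{-1}\bE^{-1}$ thus has real eigenpairs $(1/r_\delta,\bw_\delta)\to(1/r,\bw)$. It follows that $\bu=\delta^d\bE^{-1}\bw_\delta$ is an eigenvector of $\bY$ with eigenvalue $\delta^{2pd}r_\delta$, and so of $\bC'$ with eigenvalue $\lambda=\delta^{2d}r_\delta^{1/p}$. Moreover, $\bu\to\be_d$ and $\bv^\T\bu=\sqrt n\,\delta^d\,\one^\T\bw_\delta$. The right side of \eqref{eq:eig} therefore tends to $n\,r^{-1/p}\rho^{2(d-1)}$, which exceeds $nd$ by \eqref{eq:dim}. This proves part (1).

For part (2), we again take $\bg=\mathbf0$ and $\bG\succeq0$. Such pairs arise from fitness functions by Theorem~\ref{thm:tight}. If $p<0$, then $\bC=\bI$ and $\beta\bG=n\bI$ give $\bY=(1+pn)\bI$, which is not positive definite for large $n$. If $p>1$, take $\bC=\diag(\kappa,1)$ and $\beta\bG=n\one\one^\T$. By \eqref{eq:dk},
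\[
\det\Phi(\one\one^\T)=p^2\kappa^{p-1}-\Bigl(\frac{\kappa^p-1}{\kappa-1}\Bigr)^2,
\]
which is negative for large $\kappa$. Then $\bY=\bC^p+n\Phi(\one\one^\T)$ has a negative eigenvalue for large $n$. The example extends to $d>2$ as before.

The final assertion follows from parts (1) and (2) together with Theorems~\ref{thm:main} and~\ref{thm:constants}.
\end{proof}

\section{Summary}
\label{sec:summary}

The EM lower bound is the exact worst-case improvement of a step computed from the natural gradient. This allowed us to turn the sufficient condition of \cite[Theorem~5.1]{Akimoto2012} into a characterization and to settle the parameterizations that it leaves out. The safe range of xNES equals that of the rank-$\mu$ CMA-ES. The Cholesky rule has a strictly larger range, and the cubic update has the largest range possible. None of these ranges depends on the dimension. Among the fixed coordinates $\bC^p$ and $\ln\bC$, a guarantee in all dimensions exists exactly for $1/2\le p\le1$.

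Like the theorem they extend, our results concern the exact natural gradient. They do not cover sampling error or evolution paths, and monotone improvement alone does not imply convergence to an optimizer. We have not determined the exact range for a fixed truncation ratio, or the smallest dimension in which $\mathrm{P}_p$ has no safe pair for a given $p\in(0,1/2)$.

\end{document}
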